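\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{amsmath,amssymb}

\title{A Short Correctness Proof for Greybox Learning of Event-Recording Automata}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Timed and hybrid models}
\keywords{Active learning, Event-recording automata, Termination, Zones}

\newcommand{\tlsep}{\textsf{tLSep}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\rw}{\mathsf{rw}}
\newcommand{\ltw}[1]{L^{\mathsf{tw}}(#1)}
\newcommand{\row}{\mathsf{row}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\tp}{\mathsf{type}}
\nolinenumbers

\begin{document}
\hideLIPIcs
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Majumdar, Mukherjee and
Raskin that their algorithm \tlsep\ terminates, is correct and, in its exact
version, returns a deterministic event-recording automaton with the fewest
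states. We show that a column of the observation table is determined by one
zone with bounded constants and one set of states, and that the algorithm never
adds the same column twice. The proof relies on no external result. It needs no
region automaton, no determinization and no canonical target automaton.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Active learning builds a model of a system by questioning a {\tt Teacher} who
knows its behaviour. For regular languages, Angluin's $L^*$
algorithm~\cite{Angluin87} finds the minimal DFA. For timed languages given by
\emph{event-recording automata} (ERA)~\cite{AFH99}, a smallest deterministic
ERA (DERA) need not be unique. Majumdar, Mukherjee and Raskin~\cite{MMR24}
showed that one can be learnt nonetheless. Their algorithm, \tlsep, tabulates a
function $f$ on symbolic words with three values: ``in the language'', ``not in
the language'', and ``not realized by any timed word''. It then looks for a
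small automaton that respects the first two values.

The difficult part of their main theorem is termination, which they obtain as
follows. The target is determinized~\cite{AFH99}. The realizable words are
shown to be regular by means of \emph{simple DERAs}, a form of region automaton
developed in~\cite{GJL10}. A series of lemmas transfers inclusions between
timed and symbolic languages. This yields a canonical three-valued automaton,
and the convergence of the hypotheses to it is taken from earlier work on
learning.

We argue instead about the suffixes that index the columns of the table. The
\emph{type} of a suffix $e$ records the clock valuations from which $e$ can be
executed, and the states of a target ERA from which $e$ is accepted. Almost by
definition,
\begin{equation}
\label{eq:key}
\tp(e)=\tp(e') \quad\Longrightarrow\quad f(ue)=f(ue') \text{ for every word } u.
\end{equation}
The algorithm adds a suffix only if it distinguishes two words that the earlier
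suffixes did not, so no type is added twice. Moreover, there are finitely many
types, because reading a word from right to left never enlarges the constants
in clock constraints. Hence the columns stop changing, and termination follows
in a few lines.

\subparagraph*{Technical contribution.}
We prove all three statements of the main theorem
of~\cite[Section~4.5]{MMR24} for the unmodified algorithm
(Theorem~\ref{th:main}). The proof covers the exact and the heuristic versions,
and any mixture of the two ways in which~\cite{MMR24} processes
counterexamples. The theory of simple DERAs is replaced by the elimination of
one variable from a system of inequalities (Lemma~\ref{lem:pre}).
Determinization, the notion of soundness, the canonical automaton and the
convergence result are replaced by the argument around~\eqref{eq:key}. Much of
the text below only recalls the setting and the algorithm.

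\subparagraph*{Related works.}
\tlsep\ adapts the separation algorithm of Chen et al.~\cite{CFCTW09}. Our
arguments for minimality and for the first claim of Lemma~\ref{lem:cex} are
those of~\cite{CFCTW09,MMR24}, stated word by word. Lemma~\ref{lem:candidate}
condenses the analysis in~\cite{MMR24} of a heuristic based on compatible sets,
a notion that goes back to Paull and Unger~\cite{PU59}. The extraction of a
suffix from a counterexample is due to Rivest and Schapire~\cite{RS93}.

The two ingredients of our termination proof are classical; what we contribute
is their use together for \tlsep. Zones come from Dill~\cite{Dill89}, and it is
well known that the backward analysis of a timed automaton meets only finitely
many of them (see~\cite{HNSY94}), a fact usually justified through regions.
Identifying suffixes that behave alike after every prefix is the idea behind
diversity-based inference~\cite{RS94}, and Kasprzik~\cite{Kasprzik10} relates
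the columns of a table to the reversed language.

Moeller et al.~\cite{MWSKFS23} and, recently, Laumen et al.~\cite{LSV26} give
other algorithms for learning minimal separating automata. The latter has a
short termination proof, which counts the DFAs of bounded size. That proof does
not carry over to \tlsep, as we explain in Section~\ref{sec:discussions}. For
\tlsep\ itself, we know of no proof besides the original one.

\section{Preliminaries and notations}
\label{sec:prelims}

\subparagraph*{DFA and 3DFA.}
For a finite automaton $C$, we write $C(w)=1$ if $C$ accepts $w$, and $C(w)=0$
otherwise. The transition function of a DFA may be partial. A \emph{3DFA} $D$
is a total deterministic automaton whose states are labelled by $0$, $1$ or
$?$, and $D(w)$ is the label of the state reached on $w$. A DFA $C$
\emph{agrees} with $D$ if $C(w)=D(w)$ whenever $D(w)\neq{?}$.

\subparagraph*{Constraints.}
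Fix a finite alphabet $\Sigma$, a positive integer $K$, and the clocks
$X=\{x_\sigma\mid\sigma\in\Sigma\}$. A \emph{valuation} is a map
$v\colon X\to\mathbb{R}_{\ge0}$. We write $\mathbf{0}$ for the zero valuation,
$v+d$ for $v$ with $d$ added to every clock, and $v[\sigma]$ for $v$ with
$x_\sigma$ reset to $0$. We identify a constraint with the set of valuations
that satisfy it. A \emph{$K$-constraint} is a conjunction of conditions $x=c$,
$c<x<c'$ or $x>K$, with $c,c'\in\{0,\dots,K\}$. A \emph{simple constraint}
confines each clock to one of the intervals
$\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$. The simple constraints form a
finite partition $\mathsf{Reg}(\Sigma,K)$ of the valuations, and every
$K$-constraint is a union of them.

\subparagraph*{Timed words and region words.}
A \emph{timed word} is a sequence $\tw=(\sigma_1,t_1)\dots(\sigma_n,t_n)$ with
$\sigma_j\in\Sigma$ and real times $0\le t_1\le\dots\le t_n$. The clocks start
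at $\mathbf{0}$ and advance with time, and $x_\sigma$ is reset after each
$\sigma$. Let $v_j$ be the valuation at the $j$-th event, before the reset, and
let $r_j$ be the simple constraint containing it. We put
$\rw(\tw)=(\sigma_1,r_1)\dots(\sigma_n,r_n)$.

Words over $\Gamma=\Sigma\times\mathsf{Reg}(\Sigma,K)$ are called \emph{region
words}, and those of the form $\rw(\tw)$ are \emph{consistent}. For
$a=(\sigma,r)\in\Gamma$, write $v\xrightarrow{a}v'$ if, for some $d\ge0$, we
have $v+d\in r$ and $v'=(v+d)[\sigma]$. Extend this relation to words by
composition. Thus $w$ is consistent iff $\mathbf{0}\xrightarrow{w}v$ for
some~$v$.

\subparagraph*{Event-recording automata.}
A \emph{$K$-ERA} $B$ is a finite automaton with one initial state and with
transitions $(q,\sigma,g,q')$, where $\sigma\in\Sigma$ and the guard $g$ is a
$K$-constraint. Its timed language $\ltw{B}$ contains $\tw$ if there is an
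accepting path of length $n$ whose $j$-th transition has event $\sigma_j$ and a
guard containing $v_j$, for all $j$. It is a \emph{$K$-DERA} if distinct
transitions with the same source and event have disjoint guards.

Let $\widehat B$ be the automaton over $\Gamma$ obtained by replacing each
transition $(q,\sigma,g,q')$ with the transitions $q\xrightarrow{(\sigma,r)}q'$
for all simple $r\subseteq g$. Since $v_j\in g$ iff $r_j\subseteq g$,
\begin{equation}
\label{eq:hat}
\tw\in\ltw{B} \iff \widehat B(\rw(\tw))=1 .
\end{equation}
The automaton $\widehat B$ has the same states as $B$, and it is deterministic
if $B$ is. Conversely, a DFA $C$ over $\Gamma$ is a $K$-DERA with
$\widehat C=C$.

\section{Greybox learning framework}
\label{sec:framework}

\subsection{The learning protocol}

The target is $L=\ltw{A}$ for some $K$-ERA $A$, which may be nondeterministic.
As in~\cite{MMR24}, the {\tt Student} knows $\Sigma$ and $K$.
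By~\eqref{eq:hat}, whether $\tw\in L$ depends only on $\rw(\tw)$. So we can
define $f\colon\Gamma^*\to\{0,1,?\}$ by
\[
f(w)=\begin{cases}
1 & \text{if } w=\rw(\tw) \text{ for some } \tw\in L,\\
0 & \text{if } w=\rw(\tw) \text{ for some } \tw\notin L,\\
? & \text{if } w \text{ is inconsistent.}
\end{cases}
\]
Again by~\eqref{eq:hat}, every $K$-ERA $B$ that recognizes $L$ satisfies
\begin{equation}
\label{eq:target}
\widehat B(w)=f(w) \quad\text{whenever } f(w)\neq{?}.
\end{equation}

A \textbf{membership query} returns $f(w)$ for a consistent word $w$. An
\textbf{inclusion query} asks, for a DFA $C$ over $\Gamma$, whether
$\ltw{C}\subseteq L$, or whether $L\subseteq\ltw{C}$. A negative answer comes
with the region word of a timed word that violates the inclusion.

\subsection{The type associated to a region word}
\label{sec:types}

\begin{definition}[$K$-zone]
A \emph{$K$-zone} is a set of valuations defined by a conjunction of
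inequalities $x-y\prec c$, where $x,y\in X\cup\{0\}$,
${\prec}\in\{<,\le\}$, and $c$ is an integer with $|c|\le K$.
\end{definition}

There are finitely many such inequalities, hence finitely many $K$-zones. They
include the simple constraints, the empty set and the set of all valuations.
For $a\in\Gamma$, let
$\pre_a(Z)=\{v\mid v\xrightarrow{a}v' \text{ for some } v'\in Z\}$.

\begin{lemma}
\label{lem:pre}
If $Z$ is a $K$-zone, then so is $\pre_a(Z)$, and its inequalities can be
computed from those of $Z$.
\end{lemma}

\begin{proof}
Let $a=(\sigma,r)$. Replace $x_\sigma$ by $0$ in the inequalities of $Z$, and
add those of $r$. This defines a $K$-zone $Y$ such that $v\in\pre_a(Z)$ iff
$v+d\in Y$ for some $d\ge0$. We remove $d$ by one step of Fourier--Motzkin
elimination.

Inequalities of $Y$ with two clocks, or with none, do not depend on $d$, and we
keep them. The others are lower bounds $b\prec x$ and upper bounds
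$y\prec' c$. Since clocks are non-negative, a lower bound with $b<0$ can be
dropped, and an upper bound with $c<0$ makes $\pre_a(Z)$ empty. So we may
assume that all these $b$ and $c$ lie in $[0,K]$. The conditions on $d$ are
then of the forms
\[
0\le d, \qquad b-v(x)\prec d, \qquad d\prec' c-v(y).
\]
Finitely many bounds on a real number can be met iff each pair of a lower and
an upper bound can be met. The pairs give the inequalities $v(y)\prec' c$ and
$v(y)-v(x)\prec'' c-b$, where $\prec''$ is strict iff $\prec$ or $\prec'$ is.
As $|c-b|\le K$, we obtain a $K$-zone.
\end{proof}

\begin{definition}[Type]
For $e\in\Gamma^*$, let
$Z(e)=\{v\mid v\xrightarrow{e}v' \text{ for some } v'\}$, and let $P(e)$ be the
set of states of $\widehat A$ from which $e$ is accepted. We put
$\tp(e)=(Z(e),P(e))$.
\end{definition}

\begin{lemma}
\label{lem:types}
There are finitely many types, and implication~\eqref{eq:key} holds.
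\end{lemma}

\begin{proof}
The set $Z(\varepsilon)$ contains all valuations, and $Z(ae)=\pre_a(Z(e))$. By
Lemma~\ref{lem:pre}, every $Z(e)$ is a $K$-zone, which proves the first claim.

Next, $f(ue)\neq{?}$ iff $\mathbf{0}\xrightarrow{u}v$ for some $v\in Z(e)$. In
that case, by~\eqref{eq:target}, $f(ue)=1$ iff $\widehat A$ can reach a state
of $P(e)$ on $u$. So $u$ and $\tp(e)$ determine $f(ue)$.
\end{proof}

The recursion for $Z$ also gives the {\tt Student} what it needs to know about
clocks. It is a computable finite automaton, whose states are sets of
inequalities, that reads $w$ from right to left and tests whether
$\mathbf{0}\in Z(w)$. Reversing its edges gives a finite automaton for the
inconsistent words. In particular, the {\tt Student} can evaluate $f$ on any
word with at most one membership query.

\subsection{(Strongly-)complete 3DFAs}
\label{sec:complete}

\begin{definition}[Completeness]
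A 3DFA $D$ over $\Gamma$ is \emph{complete} if $D(w)\in\{f(w),?\}$ for every
consistent word $w$. It is \emph{strongly-complete} if this holds for every
word $w$.
\end{definition}

Let $D^+$ and $D^-$ be the DFAs obtained from $D$ by accepting in the states
labelled $1$ and $0$, respectively. By~\eqref{eq:hat}, completeness says that
$\ltw{D^+}\subseteq L$ and $\ltw{D^-}\cap L=\emptyset$. Strong-completeness
adds that neither DFA accepts an inconsistent word. These are the definitions
of~\cite{MMR24}. Completeness is tested by two inclusion queries, for $D^+$ and
for the complement of $D^-$. The additional condition is tested by intersecting
$D^+$ and $D^-$ with the automaton for the inconsistent words. A failed test
produces a word $w$ with $D(w)\notin\{f(w),?\}$.

\section{The \tlsep\ algorithm}
\label{sec:tlsep}

The algorithm keeps a finite prefix-closed set $S\subseteq\Gamma^*$ and a
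finite set $E\subseteq\Gamma^*$ of suffixes. Both start as $\{\varepsilon\}$
and only grow. Iteration $i$ proceeds as follows.
\begin{enumerate}
\item Build a 3DFA $D_i$ from $S$ and $E$ (Section~\ref{sec:table}).
\item Test whether $D_i$ is complete, or whether it is strongly-complete
      (Section~\ref{sec:complete}).
\item Compute a DFA $C_i$ that agrees with $D_i$, by minimization or by a
      heuristic (Section~\ref{sec:candidate}).
\item Test $\ltw{C_i}=L$ by two inclusion queries, and return $C_i$ if both
      succeed.
\end{enumerate}
As soon as a test fails, its \emph{counterexample} is used to update $S$ or $E$
(Section~\ref{sec:cex}), and the next iteration begins. The exact version uses
strong-completeness and minimization. The heuristic version uses completeness
and the heuristic.

\subsection{Learning the 3DFA $D_i$}
\label{sec:table}

For $u\in\Gamma^*$, let $\row(u)=(f(ue))_{e\in E}$. As in $L^*$, the following
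two repairs are applied for as long as possible.
\begin{description}
\item[(R1)] If $s\in S$, $a\in\Gamma$ and $\row(sa)\notin\row(S)$, add $sa$
            to $S$.
\item[(R2)] If $s,s'\in S$ have the same row, but $f(sae)\neq f(s'ae)$ for some
            $a\in\Gamma$ and $e\in E$, add $ae$ to $E$.
\end{description}
Then $D_i$ has the set of states $\row(S)$ and the initial state
$\row(\varepsilon)$. For $s\in S$, the state $\row(s)$ has label $f(s)$ and
$a$-successor $\row(sa)$. This is well defined because $\varepsilon\in E$ and
no repair applies. Since $S$ is prefix-closed, each $s\in S$ leads to the state
$\row(s)$, and so
\begin{equation}
\label{eq:table}
D_i(s)=f(s) \quad\text{for all } s\in S.
\end{equation}

Call a word $e$ \emph{splitting} if there are words $u,u'$ with
$\row(u)=\row(u')$ and $f(ue)\neq f(u'e)$. The word added by (R2) is splitting
at the moment it is chosen.

\subsection{Computing a candidate $C_i$ from $D_i$}
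\label{sec:candidate}

\emph{Minimization} returns a DFA with the fewest states among those that agree
with $D_i$. Since $D_i^+$ agrees with $D_i$, a finite search suffices.

The \emph{heuristic} works as follows. Let $Q$ and $\delta$ be the states and
the transition function of $D_i$. Two states are \emph{incompatible} if some
word leads one of them to label $1$ and the other to label $0$; this is a
reachability question in $D_i\times D_i$. A set is \emph{compatible} if it
contains no such pair. Start with $\mathcal{G}=\{Q\}$. While some
$T\in\mathcal{G}$ contains an incompatible pair $q,q'$, remove $T$, and insert
each of $T\setminus\{q\}$ and $T\setminus\{q'\}$ unless a member of
$\mathcal{G}$ already contains it. The final $\mathcal{G}$ is the set of states
of $C_i$. The initial state is a member containing the initial state of $D_i$,
and the $a$-successor of $T$ is a member containing $\delta(T,a)$. A member is
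accepting if it contains a state labelled $1$. Larger members are preferred
in~\cite{MMR24}, but any choice will do.

\begin{lemma}
\label{lem:candidate}
The heuristic terminates and yields a DFA that agrees with $D_i$.
\end{lemma}

\begin{proof}
Each step decreases $\sum_{T\in\mathcal{G}}3^{|T|}$. Every compatible set
remains inside some member of $\mathcal{G}$, because it misses $q$ or $q'$. At
the end, all members are compatible. Singletons are compatible, and
$\delta(T,a)$ is compatible whenever $T$ is, so the required members exist. By
induction on $w$, the state $T$ that $C_i$ reaches on $w$ contains the state
that $D_i$ reaches on $w$. If $D_i(w)=1$, then $T$ is accepting. If $D_i(w)=0$,
then $T$, being compatible, is not.
\end{proof}

\subsection{Processing a counterexample}
\label{sec:cex}

A counterexample $w=a_1\dots a_m$ is processed in one of two ways. Both are
used in~\cite[Section~5]{MMR24}, and we allow either at any iteration.
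\begin{description}
\item[(U1)] Add $w$ and all its prefixes to $S$.
\item[(U2)] For $0\le j\le m$, let $s_j\in S$ have as its row the state that
            $D_i$ reaches on $a_1\dots a_j$, with $s_0=\varepsilon$. Put
            $\alpha_j=f(s_j\,a_{j+1}\dots a_m)$. Find $j$ with
            $\alpha_{j-1}\neq\alpha_j$, and add $a_{j+1}\dots a_m$ to $E$.
\end{description}

\begin{lemma}
\label{lem:cex}
Every counterexample $w$ of iteration $i$ satisfies $D_i(w)\neq f(w)$.
Moreover, the index $j$ in \textup{(U2)} exists, and the suffix it selects is
splitting.
\end{lemma}

\begin{proof}
A counterexample from step~2 has $D_i(w)\notin\{f(w),?\}$. One from step~4 has
$f(w)\neq{?}$ and $C_i(w)\neq f(w)$, so $D_i(w)=f(w)$ would contradict the
agreement of $C_i$ with $D_i$.

It follows that $\alpha_0=f(w)$ differs from $\alpha_m=f(s_m)=D_i(w)$, so $j$
exists. The words $s_{j-1}a_j$ and $s_j$ have the same row by the definition of
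$D_i$, and $\alpha_{j-1}\neq\alpha_j$ says that the suffix distinguishes them.
\end{proof}

\subsection{Correctness of the \tlsep\ algorithm}

\begin{theorem}
\label{th:main}
Let $L$ be a timed language over $\Sigma$ recognized by a $K$-ERA. Whichever
counterexamples the {\tt Teacher} chooses, the following statements hold:
\begin{enumerate}
\item \tlsep\ terminates;
\item the automaton $C$ that it returns satisfies $\ltw{C}=L$;
\item if strong-completeness and minimization are used, then no $K$-DERA
      recognizing $L$ has fewer states than $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Every word added to $E$, by (R2) or (U2), is splitting: it distinguishes two
words that no word already in $E$ distinguishes. By Lemma~\ref{lem:types}, its
type is therefore new, and $E$ changes only finitely often. After the last
change, $\row$ is a fixed function with at most $3^{|E|}$ values. As $S$ only
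grows, $\row(S)$ also changes only finitely often.

Suppose that the run is infinite, and consider it after all these changes. Now
(R1) would change $\row(S)$, while (R2) and (U2) would change $E$, so none of
them occurs. Since the tests and the computation of $C_i$ terminate, some later
iteration builds $D_i$ and adds its counterexample $w$ to $S$ by (U1). The next
3DFA $D_{i+1}$ has the same states, and its labels and transitions can be read
from the same words of $S$ as before. Hence $D_{i+1}=D_i$,
and~\eqref{eq:table} gives $D_i(w)=D_{i+1}(w)=f(w)$. This contradicts
Lemma~\ref{lem:cex}.

2. The automaton $C$ is returned only after the {\tt Teacher} has confirmed
both inclusions.

3. Let $D$ be the last 3DFA, and let $B$ be any $K$-DERA recognizing $L$. If
$D(w)\neq{?}$, then $D(w)=f(w)$ by strong-completeness, and
$f(w)=\widehat B(w)$ by~\eqref{eq:target}. So the DFA $\widehat B$ agrees with
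$D$. It has the same states as $B$, and $C$ is a smallest DFA that agrees
with~$D$.
\end{proof}

\begin{remark}
If one minimizes over total DFAs, the same proof compares $C$ with every total
$K$-DERA. Under either convention, minimality is relative to the given $K$, as
it is in~\cite[Section~4.2]{MMR24}, and this is unavoidable. Over
$\Sigma=\{a,b\}$, the language $\{\varepsilon,\ (a,1),\ (a,1)(a,2)\}$ is
recognized by a $1$-DERA with three states. It is also recognized by a $2$-DERA
with one state and two $a$-loops, guarded by $x_a=1\wedge x_b=1$ and by
$x_a=1\wedge x_b=2$. But a one-state $1$-DERA that accepts $(a,1)(a,2)$ also
accepts $(a,1)(a,2)(a,3)$.
\end{remark}

\section{Discussions}
\label{sec:discussions}

Lemma~\ref{lem:pre} is the only place where we compute with clocks. One might
hope to drop it too, and to argue as in~\cite{LSV26} from the mere existence of
a small solution. For \tlsep\ this cannot work. Suppose that $f$ were $1$ on
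the prefixes of an infinite word that is not ultimately periodic, and $?$
elsewhere. A one-state solution would exist. In every $D_i$, however, the
initial state would be labelled $1$, and each state labelled $1$ would have a
successor labelled $1$. So $D_i^+$ would accept infinitely many words and, by
pumping, some word that is not such a prefix. No $D_i$ would be
strongly-complete, and the exact version would run forever. Every proof must
therefore use some property of the set of consistent words.

Like the original theorem, Theorem~\ref{th:main} makes no claim about
complexity. The bound on the number of iterations that one can read off our
proof is crude, and we do not claim to improve the query bounds
of~\cite{CFCTW09}. On the other hand, the termination argument needs only
Lemma~\ref{lem:types} and effective tests, so it applies to any other greybox
setting that provides them.

\end{document}
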